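\documentclass[12pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amssymb,amsthm,amsmath,amsfonts,enumerate}
\numberwithin{equation}{section}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prob}[thm]{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Quadrature for finite free convolution:\\ lower bounds and comparison with Haar sampling}
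\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Finite free convolution is an average of characteristic polynomials over the unitary group. Ueda showed that for $n\ge4$ no single unitary reproduces this average on all pairs of diagonal $n\times n$ matrices. We study how well a weighted sum over $M$ unitaries can do. The least $M$ for which such a sum is exact is exponential in $n$, even with complex weights.

Our main result concerns approximation with probability weights. Independent Haar sampling has expected mean-square error $\frac{r(n-r)}{(n+1)M}$ in the $r$-th coefficient of the multiplicative convolution of two random diagonal unitaries. We prove that every choice of unitaries and weights has error at least $cr/(M\log^C(2M))$ when $r_0\le r\le n/2$ and $M\le\exp(r^c)$, with absolute constants $c,C,r_0$. In this range no construction improves on random sampling by more than a power of $\log(2M)$. For each $\eta>0$ and all large $r\le n/2$, the bound $c_\eta r/M^{1+\eta}$ holds up to $M=e^{c_\eta r}$. The key step shows that the fluctuations of projection determinantal measures cannot cancel in a positive mixture with few components.
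\end{abstract}

\section{Introduction}

We write $\mathcal U_n$ for the unitary group, $\mathcal D_n$ for the algebra of complex diagonal $n\times n$ matrices, and $\chi_A$ for the characteristic polynomial of $A$. We put $[n]:=\{1,\dots,n\}$ and $N_{n,r}:=\binom nr$. The submatrix of $U$ with rows in $I$ and columns in $J$ is $U[I,J]$. The letters $c,C$ stand for positive absolute constants that may change from line to line.

The finite free convolutions of Marcus, Spielman and Srivastava \cite{MSS22} are
$$
\chi_A\boxplus_n\chi_B=\E\,\chi_{A+UBU^*},\qquad \chi_A\boxtimes_n\chi_B=\E\,\chi_{AUBU^*},
$$
with $U$ Haar distributed on $\mathcal U_n$. Their combinatorial applications rest on \emph{quadrature}, that is, on replacing the Haar integral by a finite sum. The signed permutation matrices give one exact formula \cite{MSS22}, and formulas coming from other finite groups underlie the constructions of Ramanujan graphs and coverings in \cite{MSS18,HPS18}. These sums have a very large number of terms.

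At the other extreme is a sum with one term, which is the finite free position studied by Arizmendi, Lehner and Rosenmann \cite{ALR25}. Ueda \cite{U26} proved that one unitary can serve for all $A,B\in\mathcal D_n$ only if $n\le3$. He measured the failure by the uniform-minor discrepancy $\delta_r(U)$, and showed that $\delta_r(U)\ge\frac{n-3}{2n}$ for $2\le r\le n-2$ when $\sqrt nU$ is a complex Hadamard matrix. These results leave open whether a few well chosen unitaries could correct one another.

\begin{prob}\label{prob:main}
How many unitaries $U_1,\dots,U_M$, with weights $\omega_1,\dots,\omega_M$, are needed so that
$$
\sum_s\omega_s\chi_{A+U_sBU_s^*}=\chi_A\boxplus_n\chi_B
\qquad\Big(\text{resp. }\sum_s\omega_s\chi_{AU_sBU_s^*}=\chi_A\boxtimes_n\chi_B\Big)
$$
for all $A,B\in\mathcal D_n$? How small can the error be with fewer?
\end{prob}

We call $\cQ=(U_s,\omega_s)_{s=1}^M$ a \emph{rule with $M$ nodes}, and a \emph{probability rule} if the weights are nonnegative with sum $1$. We extend Ueda's discrepancy to rules by
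\begin{equation}\label{eq:delta}
\delta_r(\cQ):=\sum_{|I|=|J|=r}\Big|\sum_s\omega_s|\det U_s[I,J]|^2-\frac1{N_{n,r}}\Big|^2 .
\end{equation}
As in the case $M=1$, this is the mean-square error in the $r$-th coefficient of the multiplicative convolution, for diagonal entries that are independent and uniform on the unit circle.

The first result determines the order of $\log M$ for exact rules. By Theorem~\ref{thm:exact}, the least number of nodes of an exact rule, for either convolution, lies between
$$
\frac1{n+1}\Big(\frac{17}{16}\Big)^n\qquad\text{and}\qquad 4^n,
$$
whether one allows complex weights or only probability weights.

The main result concerns approximation. With independent Haar nodes and equal weights, the expected value of $\delta_r$ is $\frac{r(n-r)}{(n+1)M}$. We show in Theorem~\ref{thm:main} that this is nearly the best possible. For $r_0\le r\le n/2$ and $M\le\exp(r^c)$,
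\begin{equation}\label{eq:intro}
\frac{c\,r}{M\log^C(2M)}\ \le\ \min_{\cQ}\delta_r(\cQ)\ \le\ \frac rM ,
\end{equation}
where the minimum is over probability rules with $M$ nodes and $r_0$ is absolute. Both the Monte Carlo rate $1/M$ and the factor $r$ are therefore unavoidable, up to the logarithm. If $\log^C(2M)$ is replaced by $M^\eta$, the lower bound extends to exponentially large $M$, with constants depending on $\eta$ (Corollary~\ref{cor:exp}). No flatness or other condition is imposed on the nodes.

We describe the proof of \eqref{eq:intro}. Each column of the matrix $(|\det U[I,J]|^2)$ is a projection determinantal measure. So we must keep a mixture of $M$ such measures away from the uniform measure. We reveal all but $k$ of the $r$ points, with $k$ a power of $\log(2M)$. This produces a mixture of measures of rank $k$ with random weights $\pi_s$, and a potential argument gives $\E\pi_s^2\ge c(r/k)\omega_s^2$. Such an estimate for the separate components yields only $\delta_r\ge cr/M-1$, which is empty once $M$ exceeds $cr$. The central point is to exclude cancellation between components. We show that the squared distance of a mixture of rank $k$ from the uniform measure is at least $\frac1{18k}(\sum_s\pi_s^2-\frac1{2M})$. To do so, we test the mixture against sums over long cycles. Up to a small relative error and an exponentially small remainder, every regular component correlates with every such test with the same sign.

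Several ideas come from earlier work. The bound for exact rules is an application of the partial derivative method of Nisan and Wigderson \cite{NW97}. Weighted cycle counts are a standard tool for studying likelihood ratios; see \cite{ALRu87,J95}. Revealing points one at a time is the sampling procedure of \cite{HKPV06}. The Haar moments of minors are known; see for example \cite{CTE26}, where they show that randomly rotated Slater determinants fail to anticoncentrate. We know of no earlier lower bound for \eqref{eq:delta} with $M\ge2$.

Section~\ref{sec2} passes from rules to projections, and Section~\ref{sec3} treats exact rules. Section~\ref{sec4} excludes cancellation, and Section~\ref{sec5} proves the growth of the weights. The two are combined in Section~\ref{sec6}.

\section{Rules and projections}\label{sec2}

Write $\chi_A(x)=\sum_r(-1)^r\mathsf e_r(A)x^{n-r}$ and $a_I:=\prod_{i\in I}a_i$. For $A=\diag(a_i)$ and $B=\diag(b_i)$, the Cauchy--Binet formula gives
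\begin{align*}
\mathsf e_r(AUBU^*)&=\sum_{|I|=|J|=r}|\det U[I,J]|^2a_Ib_J,\\
\det(A+UBU^*)&=\sum_{|I|=|J|}|\det U[I,J]|^2a_{I^c}b_J .
\end{align*}

\begin{prop}\label{prop:basic}
\begin{enumerate}[\rm(1)]
\item A rule $\cQ$ is exact on $\mathcal D_n$, for either convolution, if and only if $\delta_r(\cQ)=0$ for all $0\le r\le n$.
\item If the $a_i,b_i$ are independent and uniform on the unit circle, then
\begin{align*}
\delta_r(\cQ)&=\E\Big|\sum_s\omega_s\mathsf e_r(AU_sBU_s^*)-\frac{\mathsf e_r(A)\mathsf e_r(B)}{N_{n,r}}\Big|^2,\\
\sum_{r=0}^n\delta_r(\cQ)&=\E\Big|\sum_s\omega_s\chi_{A+U_sBU_s^*}(0)-(\chi_A\boxplus_n\chi_B)(0)\Big|^2 .
\end{align*}
\item For independent Haar nodes and weights $1/M$, we have $\E\,\delta_r(\cQ)=\frac{r(n-r)}{(n+1)M}$.
\end{enumerate}
\end{prop}

\begin{proof}
The Haar mean of $|\det U[I,J]|^2$ is $1/N_{n,r}$. Hence (1) follows by comparing coefficients, and (2) from the orthonormality of the monomials, as in \cite{U26}.

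For (3), let $0<r<n$ and $d=n-r$. For Haar $U$, it is classical that $|\det U[I,J]|^2$ is distributed as a product of independent Beta$(k,d)$ variables, $1\le k\le r$. Therefore
$$
N_{n,r}^2\,\E|\det U[I,J]|^4=N_{n,r}^2\prod_{k=1}^r\frac{k(k+1)}{(k+d)(k+d+1)}=1+\frac{rd}{n+1}.
$$
This is the case $M=1$, and variances add over independent nodes.
\end{proof}

Let $\cP(n,r)$ be the set of orthogonal projections of rank $r$ on $\mathbb C^n$. For $K\in\cP(n,r)$ define
$$
X_K(I):=N_{n,r}\det K[I,I],\qquad |I|=r .
$$
Averages, inner products and norms $\|\cdot\|$ of functions on $r$-subsets refer to the uniform probability measure. Thus $X_K\ge0$ and $\avg X_K=1$. If $K_{s,J}$ is the projection onto the span of the columns of $U_s$ indexed by $J$, then
\begin{equation}\label{eq:columns}
\delta_r(\cQ)=\avg_J\Big\|\sum_s\omega_sX_{K_{s,J}}-1\Big\|^2 .
\end{equation}

Let $|S|=r-k$ and $\det K[S,S]>0$. The Schur complement $K^S$ of $K[S,S]$ in $K$ is the projection onto the vectors in the range of $K$ that vanish on $S$. We call it the \emph{contraction} by $S$ and regard it as an element of $\cP(n-r+k,k)$. Schur's formula reads $\det K[S\cup T,S\cup T]=\det K[S,S]\det K^S[T,T]$. It gives $\sum_{I\supset S}\det K[I,I]=\det K[S,S]$ and
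\begin{equation}\label{eq:contract}
X_K(S\cup T)=a_K(S)\,X_{K^S}(T),\qquad a_K(S):=\avg_TX_K(S\cup T),
\end{equation}
where $T$ runs over the $k$-subsets of $S^c$. If $\det K[S,S]=0$, then $a_K(S)=0$ and \eqref{eq:contract} holds with any choice of $K^S$.

\section{Exact rules}\label{sec3}

In this section the weights are arbitrary complex numbers.

\begin{thm}\label{thm:exact}
\begin{enumerate}[\rm(1)]
\item An exact rule on $\mathcal D_n$ has at least $(17/16)^n/(n+1)$ nodes. There is an exact probability rule with at most $4^n$ nodes.
\item If $2\le 2j\le r\le n$ and $2M\cdot16^j\le\binom{n-r+2j}{j}$, then every rule with $M$ nodes satisfies $\delta_r(\cQ)\ge1/(4M\cdot16^j)$.
\end{enumerate}
\end{thm}

Both lower bounds come from one rank estimate.

\begin{lem}\label{lem:rank}
If $2\le2j\le r$ and $2j\le m\le n-r+2j$, then
$$
\binom mj\binom{m-j}j\delta_r(\cQ)\ge\binom mj-16^jM .
$$
\end{lem}

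\begin{proof}
Fix $J$ and put $F=\sum_s\omega_sX_{K_{s,J}}$. Choose disjoint $S,\Omega\subset[n]$ with $|S|=r-2j$ and $|\Omega|=m$. Consider the matrix indexed by the $j$-subsets of $\Omega$ whose $(T,T')$-entry is $F(S\cup T\cup T')$ if $T\cap T'=\emptyset$, and $0$ otherwise.

By \eqref{eq:contract}, it is a linear combination of $M$ matrices with entries $|\det V[T,T']|^2$. Here $V$ has $2j$ columns, and $V[T,T']$ denotes, in this proof only, the rows in $T$ followed by the rows in $T'$. By Laplace expansion, $(\det V[T,T'])_{T,T'}$ has rank at most $\binom{2j}j\le4^j$. The rank of an entrywise product is at most the product of the ranks. So our matrix has rank at most $16^jM$.

Replacing $F$ by $1$ gives the adjacency matrix of the Kneser graph. Its eigenvalues are the nonzero integers $(-1)^i\binom{m-j-i}{j-i}$, $0\le i\le j$; see \cite{L79}. By the Eckart--Young theorem, the squared Frobenius distance between the two matrices is at least $\binom mj-16^jM$. There are $\binom mj\binom{m-j}j$ disjoint pairs $(T,T')$. Averaging over $S,\Omega,J$ and using \eqref{eq:columns} proves the lemma.
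\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
(1) With $r=2j$ and $m=n$, the lemma gives $M\ge\binom nj16^{-j}$ for $1\le j\le n/2$, and this is trivial for $j=0$. The numbers $\binom nj16^{-j}$, $0\le j\le n$, have sum $(17/16)^n$, and the largest has $j\le n/2$. This proves the lower bound. The uniform average over permutation matrices is exact by Proposition~\ref{prop:basic}. Exactness consists of $\sum_rN_{n,r}^2\le4^n$ linear conditions on the weights, including $\sum_s\omega_s=1$. Carath\'eodory's theorem gives the upper bound.

(2) Let $m$ be least with $\binom mj\ge2M\cdot16^j$. Then $2j<m\le n-r+2j$ and $\binom{m-j}j<2M\cdot16^j$. Apply the lemma.
\end{proof}

\section{Absence of cancellation in positive mixtures}\label{sec4}

The rank argument counts the components but does not see their weights. The next theorem does.

\begin{thm}\label{thm:riesz}
There is an absolute constant $k_0$ with the following property. Let $k\ge k_0$, $m\ge k^2$ and $M\le\exp(k^{1/3000})$. Then for all $K_1,\dots,K_M\in\cP(m,k)$ and $\pi_1,\dots,\pi_M\ge0$,
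$$
\sum_s\pi_s^2\le18k\Big\|\sum_s\pi_sX_{K_s}-1\Big\|^2+\frac1{2M}.
$$
\end{thm}

Throughout the section $m\ge k^2$, $\alpha:=k/m$, and $\mu$ is the uniform probability measure on $[m]$. Kernels act as integral operators, and $\circ$ is their entrywise product. To $K\in\cP(m,k)$ we attach
$$
\lambda(x):=\frac{K_{xx}}\alpha,\qquad G(x,y):=\frac m{\sqrt k}K_{xy},\qquad \Lambda:=\{x:\lambda(x)\le2\}.
$$
Then $\int\lambda\,d\mu=1$, $\int|G(x,y)|^2d\mu(y)=\lambda(x)$, $|G(x,y)|^2\le k\lambda(x)\lambda(y)$ and $\|G\|_\op=k^{-1/2}$.

\subsection{Regularity of a component}

\begin{lem}\label{lem:reg}
Put $v:=k\int(\sqrt\lambda-1)^2d\mu$ and $\kappa:=\iint_{\Lambda\times\Lambda}|G|^4d\mu\,d\mu$. Then $\|X_K\|^2\ge e^v$ and $\|X_K\|\ge ce^{\kappa/64}$.
\end{lem}

\begin{proof}
Write $K=VV^*$ with $V^*V=I_k$. For a function $\varphi$ on $[m]$, the Cauchy--Binet formula gives
\begin{equation}\label{eq:gen}
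\avg_I X_K(I)\varphi_I=\det(V^*\diag(\varphi)V).
\end{equation}
Take $\varphi=\lambda^{-1/2}$ where $\lambda>0$, and $\varphi=0$ elsewhere. By the arithmetic--geometric mean inequality, \eqref{eq:gen} is at most $(\int\sqrt\lambda\,d\mu)^k$. By Maclaurin's inequality, so is $\avg_I(\sqrt\lambda)_I$. The Cauchy--Schwarz inequality now gives
$$
\avg\sqrt{X_K}\le\Big(\int\sqrt\lambda\,d\mu\Big)^k=\Big(1-\frac v{2k}\Big)^k\le e^{-v/2}.
$$
H\"older's inequality gives $1\le(\avg\sqrt{X_K})^2\|X_K\|^2$, and the first claim follows.

The kernel $W:=|G|^2\one_{\Lambda\times\Lambda}$ is positive semidefinite by the Schur product theorem. It has $\|W\|_\op\le2$ and $\Tr W^2=\kappa$. Let $\eta=1/16$, let $\varphi$ be a centered real Gaussian function with covariance $(\eta/k)W(x,y)$, and put $A:=V^*\diag(\varphi)V$. Then $\E\Tr A^2=\eta\kappa$. The covariance matrix of $\varphi$ is at most $(2\eta m/k)\diag(\one_\Lambda)$. Writing $V_x$ for the rows of $V$, we get
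$$
\E A^2\le\frac{2\eta m}k\sum_{x\in\Lambda}K_{xx}V_x^*V_x\le4\eta I_k .
$$
Wick's formula gives $\E\Tr A^4\le3\Tr\big((\E A^2)^2\big)\le12\eta^2\kappa$. By Jensen's inequality and $\log(1+t)\ge t-t^2/2$,
$$
\E|\det(I_k+\mathrm iA)|\ge\exp(\eta\kappa/2-3\eta^2\kappa).
$$
Choose $|\zeta|=1$, depending on $\varphi$, with $\zeta\det(I_k+\mathrm iA)\ge0$. Define $Y(x_1,\dots,x_k):=\E\big[\zeta\prod_j(1+\mathrm i\varphi(x_j))\big]$. By \eqref{eq:gen}, $\avg X_KY=\E|\det(I_k+\mathrm iA)|$.

Let $\varphi'$ be an independent copy of $\varphi$, and put $a=\int\varphi\varphi'd\mu$ and $b=\int(\varphi-\varphi')d\mu$. Since $k$ independent points are distinct with probability at least $1/2$,
$$
\|Y\|^2\le2\int|Y|^2d\mu^k\le2\,\E|1+a+\mathrm ib|^k\le2\,\E e^{k|a|+kb^2/2}.
$$
Here $\E e^{\pm2ka}=\det(1-4\eta^2W^2)^{-1/2}\le e^{4\eta^2\kappa}$. Also $b$ is Gaussian with variance at most $2\eta/k$, so $\E e^{kb^2}\le2$. Hence $\|Y\|\le Ce^{\eta^2\kappa}$, and $\|X_K\|\ge c\exp(\eta\kappa/2-4\eta^2\kappa)=ce^{\kappa/64}$.
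\end{proof}

\subsection{Integrals over a long cycle}

Let $L\ge4$ be even and let $\sigma$ be the permutation $i\mapsto i+1$ of $\mathbb Z/L\mathbb Z$. For Hermitian kernels $g,H$ on a finite set with a positive measure $\nu$, and a permutation $\tau$ of $\mathbb Z/L\mathbb Z$, put
$$
\mathcal I_\tau(g,H):=\int\prod_{i}g(x_i,x_{i+1})H(x_i,x_{\tau(i)})\,d\nu^L .
$$
We use Finner's inequality \cite{F92}. It states that $\int\prod_e|f_e|\le\prod_e\|f_e\|_{p_e}$ if, for every variable, the sum of $1/p_e$ over the factors involving that variable is $1$. Each norm is taken in the variables of its factor.

\begin{lem}\label{lem:cycle}
Suppose that $B\ge1$, $\|g\|_4\le B$, $\|H\|_4\le B$ and $\int|H(x,x)|^2d\nu\le B^4$. Suppose also that $g:L^{4/3}(\nu)\to L^4(\nu)$ has norm at most $\varepsilon$, where $(4LB^2)^4\varepsilon^{1/16}\le1/3$. Put
$$
\rho:=\max\big\{\tfrac12,\ \|g\circ H\|_\op,\ \|g\circ\overline H\|_\op\big\}.
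$$
Then
$$
\rho^L-2^{-L}\le\mathcal I_\sigma+\mathcal I_{\sigma^{-1}}\le8B^4\rho^L,\qquad\sum_{\tau\ne\sigma^{\pm1}}|\mathcal I_\tau|\le\tfrac12\rho^L .
$$
\end{lem}

\begin{proof}
We have $\mathcal I_\sigma+\mathcal I_{\sigma^{-1}}=\Tr(g\circ H)^L+\Tr(g\circ\overline H)^L$. Both kernels are Hermitian with $L^2$ norm at most $B^2$, and $L$ is even. This proves the first claim.

Fix $\tau\ne\sigma^{\pm1}$. Call an edge $\{i,i+1\}$ \emph{empty}, \emph{single} or \emph{double} according to the number of arcs $j\to\tau(j)$ joining its endpoints. Let $d$ be the number of empty edges. There are $L$ arcs, so at most $d$ edges are double. Since $\tau$ is a permutation, arcs on consecutive single edges point the same way. If $L-1$ edges were single, we would have $\tau=\sigma^{\pm1}$. Thus $d\ge1$, and between $2$ and $2d$ edges are not single.

Integrate out the interior vertices of every maximal path of single edges. A path with $l\ge1$ edges becomes the kernel of the operator $(g\circ H)^l$ or $(g\circ\overline H)^l$. Its $L^2$ norm is at most $B^2\rho^{l-1}$. At most $4d$ vertices remain. Give the exponent $2$ to these path kernels and to the factors $H(x_i,x_i)$ from fixed points, and the exponent $4$ to all other factors. At each remaining vertex the reciprocal exponents have sum $1$. Since $\rho\ge1/2$, the product of our bounds for the norms of all factors is at most $B^{8d}2^{4d}\rho^L$.

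The remaining graph has maximal degree at most $4$. We can therefore choose greedily at least $d/16$ disjoint empty edges, no two of which are joined by a factor. For a chosen edge $\{i,i+1\}$, the only factor involving both endpoints is $g(x_i,x_{i+1})$. Fix all other variables, and let $\varphi(x_i)$ and $\psi(x_{i+1})$ be the products of the other factors at the two endpoints. Then
$$
\Big|\iint\varphi(x)g(x,y)\psi(y)\,d\nu\,d\nu\Big|\le\varepsilon\|\varphi\|_{4/3}\|\psi\|_{4/3}.
$$
By H\"older's inequality, $\|\varphi\|_{4/3}$ is at most the product of the norms of its factors in the variable $x_i$, and likewise for $\psi$. Do this for every chosen edge, and apply Finner's inequality in the variables that are left. We obtain
$$
|\mathcal I_\tau|\le(2B^2)^{4d}\varepsilon^{d/16}\rho^L .
$$
Finally, $\tau$ is determined by its non-single edges, the directions of at most $2d$ paths, and the targets of at most $2d$ other arcs. So at most $L^{2d}2^{2d}L^{2d}\le(2L)^{4d}$ permutations have a given $d$. The sum in question is at most $\rho^L\sum_{d\ge1}3^{-d}$.
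\end{proof}

\subsection{Testing the mixture}

\begin{proof}[Proof of Theorem~\ref{thm:riesz}]
Put $B=k^{1/2000}$, $R=k^{1/100}$ and $\varepsilon=k^{-1/7}$. Let $L$ be an even integer in $[B,B+2]$. All estimates below are for large $k$; in particular $(4LB^2)^4\varepsilon^{1/16}\le1/3$. A subscript $s$ refers to $K_s$. Write
$$
F:=\sum_s\pi_sX_s,\qquad\Delta:=\|F-1\|.
$$
Call $s$ \emph{regular} if $\|X_s\|\le(4k)^L$. For regular $s$, Lemma~\ref{lem:reg} gives $v_s+\kappa_s\le B^2$. Since $\lambda\le12(\sqrt\lambda-1)^2$ for $\lambda>2$, we also have
\begin{equation}\label{eq:heavy}
\int_{\Lambda_s^c}\lambda_s\,d\mu\le12B^2/k .
\end{equation}
By positivity of the weights,
\begin{equation}\label{eq:irreg}
\sum_t\pi_t\le1+\Delta,\qquad\pi_t\le(1+\Delta)(4k)^{-L}\quad\text{if $t$ is not regular}.
\end{equation}

\medskip\noindent\textbf{Step 1: truncated kernels.}
For regular $s$, let $\cG_s$ be the set of $x\in\Lambda_s$ with $\int_{\Lambda_s}|G_s(x,y)|^4d\mu(y)\le R^4$. Split
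$$
G_s\one_{\cG_s\times\cG_s}=g_s+D_s,
$$
where $g_s$ keeps the off-diagonal entries of modulus at most $k^{1/4}$. Since $m\ge k^2$, every row of $D_s$ satisfies
\begin{equation}\label{eq:D}
\int|D_s(x,y)|\,d\mu(y)\le2R^4k^{-3/4},\qquad\int|D_s(x,y)|^2d\mu(y)\le2R^4k^{-1/2}.
\end{equation}
By the Schur test, $\|g_s\|_\op\le2k^{-1/2}$ on $L^2(\mu)$. Markov's inequality and \eqref{eq:heavy} give $\int_{\cG_s^c}\lambda_sd\mu\le CB^2R^{-4}$. Hence
\begin{equation}\label{eq:signal}
\iint|g_s|^2d\mu\,d\mu\ge1-k^{-1/30}.
\end{equation}

Let $t$ be regular too. Put $u=1$ on $\Lambda_t$ and $u=\lambda_t$ elsewhere, and define
$$
\nu_t:=u\mu,\qquad H_t(x,y):=\frac{G_t(x,y)-\sqrt k\,\one_{x=y}}{\sqrt{u(x)u(y)}} .
$$
We check that Lemma~\ref{lem:cycle} applies to $(g_s,H_t)$ with the measure $\nu_t$.

The bound $|G_t|^2\le k\lambda_t\otimes\lambda_t$ and \eqref{eq:heavy} give $\iint|G_t|^4/(u\otimes u)\,d\mu\,d\mu\le\kappa_t+48B^2$. The subtracted diagonal term has $L^4$ norm at most $(k^2/m)^{1/4}\le1$. So $\|H_t\|_4\le B$. Moreover,
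$$
\int|H_t(x,x)|^2d\nu_t=k\int\frac{(\lambda_t-1)^2}u\,d\mu\le6v_t\le B^4 .
$$
We have $\nu_t=\mu$ on $\Lambda_t$, $\nu_t(\Lambda_t^c)\le12B^2/k$ and $|g_s|^4\le k$. Thus every row of $g_s$ has $L^4(\nu_t)$ norm at most $2R$, and $\|g_s\|_4^4\le\kappa_s+1\le B^4$. The part of $g_s$ outside $\Lambda_t\times\Lambda_t$ has Hilbert--Schmidt norm at most $CRBk^{-1/2}$. So $g_s$ has norm at most $R^2k^{-1/2}$ on $L^2(\nu_t)$, and at most $2R$ as a map $L^1\to L^4$ and as a map $L^{4/3}\to L^\infty$. Riesz--Thorin interpolation with three equal weights bounds its norm $L^{4/3}\to L^4$ by $(4R^4k^{-1/2})^{1/3}\le\varepsilon$.

The bounds on $g_s$ hold for $\mu$ as well, so the lemma also applies to $(g_s,g_t)$ with the measure $\mu$. Let $\rho_{st}$ and $\rho'_{st}$ be the values of $\rho$ for $(g_s,H_t)$ and $(g_s,g_t)$. The operator $g_s\circ H_t$ on $L^2(\nu_t)$ is unitarily equivalent to $g_s\circ G_t$ on $L^2(\mu)$. Compressing the latter to $\cG_t$ gives $g_s\circ g_t+g_s\circ D_t$, and $\|g_s\circ D_t\|_\op\le2R^4k^{-1/2}$ by \eqref{eq:D}. The same holds with the second kernel conjugated. Thus $\rho'_{st}\le\rho_{st}+2R^4k^{-1/2}$. Testing $g_s\circ\overline{G_s}=|g_s|^2$ on the constant function shows that $\rho_{ss}$ is at least the integral in \eqref{eq:signal}. Consequently,
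\begin{equation}\label{eq:rho}
(\rho'_{st})^L\le2\rho_{st}^L,\qquad\rho_{ss}^L\ge\tfrac12 .
\end{equation}

\medskip\noindent\textbf{Step 2: cycle statistics.}
For regular $s$ and $I\subset[m]$, put $y_s(x):=\prod_ig_s(x_i,x_{i+1})$ and
$$
Y_s(I):=-k^{-L/2}\sum_{x_1,\dots,x_L\text{ distinct}}y_s(x)\prod_{i=1}^L(\one_I(x_i)-\alpha).
$$
Reversing the cycle shows that $Y_s$ is real. Also $|Y_s(I)|\le(2k)^L$ when $|I|=k$.

For distinct points, the mean of $\prod_i(\one_I(x_i)-\alpha)$ against $X_t$ is the determinant of $((K_t-\alpha I_m)_{x_ix_j})_{i,j}$. This determinant vanishes when two points coincide, so we may sum over all $L$-tuples. For regular $t$, since $\operatorname{sgn}\sigma=-1$, Lemma~\ref{lem:cycle} gives
\begin{equation}\label{eq:positive}
\ip{X_t}{Y_s}=-\sum_\tau\operatorname{sgn}(\tau)\,\mathcal I_\tau(g_s,H_t)\ge\tfrac12\rho_{st}^L-2^{-L}.
\end{equation}

Let $\mathbb P_\alpha$ be the law under which each point belongs to $I$ independently with probability $\alpha$. The size $|I|$ has mode $k$ and variance at most $k$. By Chebyshev's inequality, $\mathbb P_\alpha(|I|=k)\ge1/(7\sqrt k)$. The products $\prod_{x\in T}(\one_I(x)-\alpha)$ with $|T|=L$ are orthogonal under $\mathbb P_\alpha$, with squared norm at most $\alpha^L$. Let $\beta$ be their common average over $k$-subsets $I$. Bessel's inequality, applied to the density of the uniform measure on $k$-subsets, gives $\binom mL\beta^2\le7\sqrt k\,\alpha^L$. Hence
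$$
|\ip1{Y_s}|\le Ck^{1/4}L^{L/2}\Big|\int_{\text{distinct}}y_s\,d\mu^L\Big|=Ck^{1/4}\Big|\sum_\tau\operatorname{sgn}(\tau)\,\mathcal I_\tau(g_s,H)\Big|,
$$
where $H(x,y)=\sqrt L\,\one_{x=y}$ and the measure is $\mu$. Lemma~\ref{lem:cycle} applies to this pair with $\rho=1/2$. Thus
\begin{equation}\label{eq:mean}
|\ip1{Y_s}|\le k2^{-L}.
\end{equation}

\medskip\noindent\textbf{Step 3: conclusion.}
With all sums over regular indices, put
$$
y:=\sum_s\pi_sy_s,\qquad Y:=\sum_s\pi_sY_s,\qquad A:=\sum_{s,t}\pi_s\pi_t\rho_{st}^L .
$$
Let $\widetilde y$ be the sum of $y$ over all $L!$ orderings of its arguments. By orthogonality, the second moment of $Y$ under $\mathbb P_\alpha$ is at most
$$
\frac1{L!}\int|\widetilde y|^2d\mu^L=L\sum_{s,t}\pi_s\pi_t\sum_{\tau\text{ an $L$-cycle}}\mathcal I_\tau(g_s,g_t)\le18LB^4A,
$$
by Lemma~\ref{lem:cycle} and \eqref{eq:rho}. Conditioning on $|I|=k$ gives $\|Y\|^2\le kA$.

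By \eqref{eq:rho}, the regular weights satisfy $\sum\pi_s^2\le2A$, and so $\sum\pi_s\le\sqrt{2MA}$. Using \eqref{eq:positive} for regular $t$, \eqref{eq:irreg} for the other $t$, and \eqref{eq:mean}, we get
$$
\Delta\sqrt{kA}\ge\ip{F-1}Y\ge\frac A2-\sqrt{2MA}\;2^{-L}(M+1+k)(1+\Delta).
$$
Solve for $\sqrt A$ and add the irregular weights by \eqref{eq:irreg}. Summing now over all $s$,
$$
\Big(\sum_s\pi_s^2\Big)^{1/2}\le\sqrt{8k}\,\Delta+5\sqrt M(M+1+k)2^{-L}(1+\Delta).
$$
Since $L\ge k^{1/2000}$ and $\log M\le k^{1/3000}$, the right side is at most $3\sqrt k\,\Delta+1/(2\sqrt M)$. Squaring proves the theorem.
\end{proof}

\section{Growth of the weights under contraction}\label{sec5}

For $K\in\cP(n,r)$ and $q\le r$, put $Z_q(K):=\avg_{|S|=r-q}a_K(S)^2$. Since $\avg_Sa_K(S)=1$, we have $Z_q(K)\ge1$.

\begin{prop}\label{prop:growth}
There are absolute constants $q_0,c$ such that $Z_q(K)\ge cr/q$ whenever $K\in\cP(n,r)$ and $q_0\le q\le r\le n/2$.
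\end{prop}

We contract one point at a time, and want to gain a factor of about $1+1/k$ at rank $k$. A step gains nothing if the diagonal of $K$ is constant. However, contraction creates fluctuations in the squared entries, and later steps pass these to the diagonal. We record the two kinds of fluctuation in a potential. The notation below is local to this section.

\subsection{One contraction}

Fix $d$, and let $K\in\cP(k+d,k)$ and $\Omega=[k+d]$. Put
$$
R=R_k:=\min(k,d/k)^{1/200},
$$
and assume that $R$ exceeds a large absolute constant. Integrals, inner products and norms on $\Omega$ and $\Omega^2$ use the measure of mass $1/d$ at each point of $\Omega$. Define
$$
P:=dK,\quad\lambda(i):=\frac{P(i,i)}k,\quad\ell:=\Big(1+\frac kd\Big)\lambda,\quad f:=\sqrt k(\ell-1),\quad W(i,j):=\frac{|P(i,j)|^2}k,
$$
and $v:=\|f\|_2^2$. Then $P$ is the kernel of a projection, $\int\lambda=1$, and the rows of $W$ have integrals $\lambda$. Also
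\begin{equation}\label{eq:lambda}
\|\lambda-1\|_1\le k/d+k^{-1/2}\|f\|_1\le CR^{-100}(1+v).
\end{equation}
Choose $a\in\Omega$ with probability $K_{aa}/k$, and write $\E$ for the expectation. By \eqref{eq:contract}, for $q<k$,
\begin{equation}\label{eq:rec}
Z_q(K)=\E\big[\ell(a)Z_q(K^{\{a\}})\big],\qquad\E\,\ell(a)=1+\frac v{k(1+k/d)} .
\end{equation}
A prime marks the quantities attached to $K^{\{a\}}$, with functions extended by zero at $a$. Put
$$
h:=\frac{P(\cdot,a)}{\sqrt{P(a,a)}},\qquad w:=|h|^2,\qquad Y(i,j):=\frac2{\sqrt k}\operatorname{Re}\big(\overline{P(i,j)}\,h(i)\overline{h(j)}\big).
$$
Then $P'=P-hh^*$, $\|h\|_2=1$ and $\E hh^*=P/k$. In particular $\E w=\lambda$, $\sqrt k\,\E Y=2W$ and $\|Y\|_1\le2$. Note also that $W(i,a)=\lambda(a)w(i)$.

Substitution gives $f'=\rho_1f+\zeta_1$ and $W'=\rho_2W+\zeta_2$, where
\begin{align*}
\rho_1&=\sqrt{\frac{k-1}k},&\zeta_1&=-\frac{k+d-1}{d\sqrt{k-1}}(w-\lambda)+\sqrt{k-1}\Big(\one_a-\frac\lambda d\Big),\\
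\rho_2&=\frac{k-2}{k-1},&\zeta_2&=\frac{2W-\sqrt k\,Y+w\otimes w}{k-1}.
\end{align*}
Thus $\E\zeta_1=0$, $\E\zeta_2=\E(w\otimes w)/(k-1)$, and
\begin{equation}\label{eq:zeta}
\|\sqrt k\,\zeta_1+w-\lambda\|_1\le CR^{-100},\qquad\|\sqrt k\,\zeta_2+Y\|_1\le CR^{-100}.
\end{equation}

For real functions on $\Omega$, put $Q(x,y):=\ip x{Wy}$ and $Q(x):=Q(x,x)$. If $A_x$ is the compression by $P$ of multiplication by $x$, then $Q(x,y)=\Tr(A_xA_y)/k$. Since $\ip wx=\ip{A_xh}h$ and $\E\|A_xh\|_2^2=Q(x)$, we have
\begin{equation}\label{eq:Q1}
\E\ip wx^2\le Q(x),\qquad\ip\lambda x^2\le Q(x)\le\int\lambda x^2 .
\end{equation}
The last inequality uses the row integrals of $W$. Moreover,
$$
(k-1)Q'(x,y)=kQ(x,y)-2\operatorname{Re}\ip{A_xh}{A_yh}+\ip{A_xh}h\ip{A_yh}h .
$$
Therefore
\begin{equation}\label{eq:Q2}
\E Q'(x)\le Q(x),\qquad|Q'(x,y)-Q(x,y)|\le C\|x\|_\infty\|y\|_\infty/k .
\end{equation}
In the two bounds involving $\E$, the function $x$ does not depend on $a$. For functions on $\Omega^2$, we define $Q$ by applying it in the first variable and integrating over the second. Then \eqref{eq:Q2} still holds.

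\subsection{Two potentials}

Let $(x_1,b_1,p_1):=(f,R^{31},R^4)$ and $(x_2,b_2,p_2):=(W,R^{22},R^6)$. Define
$$
\Phi_i:=\max_{\|T\|_\infty\le b_i}\big\{2\ip{x_i}T-\|T\|_2^2-p_iQ(T)\big\},\qquad i=1,2,
$$
over real functions $T$ on $\Omega^i$, and let $T_i$ be the maximizer. The quantities $\Phi_i'$ are defined with $R_{k-1}$. Their values do not change if $T$ is also allowed to be nonzero at the removed index. Comparing $T_i$ with its multiples by numbers in $[0,1]$, we get the first of the bounds
\begin{equation}\label{eq:T}
\|T_i\|_2^2+p_iQ(T_i)\le\Phi_i,\quad\Phi_1+R^4Q(T_1)\le v,\quad\Phi_1\le CR^{31}\sqrt k,\quad\Phi_2\le2R^{22}.
\end{equation}
The others follow directly from the definitions.

\begin{lem}\label{lem:perturb}
Let $i\in\{1,2\}$. Let $t$ be a real function on $\Omega^i$, depending on $a$, with $|t|\le b_i$ and $t=0$ where $|T_i|>b_i/2$. There is a random variable $\xi_i\le\Phi_i'-\Phi_i$ such that
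\begin{equation}\label{eq:small}
|\xi_i|\le CR^{-2},\qquad k\,\E\xi_i^2\le CR^{-4}(1+v),
\end{equation}
and, with $\mathcal B_i:=2\ip{\sqrt k\zeta_i}t-\|t\|_2^2-p_iQ(t)$,
\begin{equation}\label{eq:drift}
k\,\E\xi_i\ge-k(1-\rho_i^2)\Phi_i+2k\rho_i\E\ip{\zeta_i}{T_i}+\E\mathcal B_i-\tfrac18p_iQ(T_i)-CR^{-2}.
\end{equation}
\end{lem}

\begin{proof}
We omit the index $i$. Since $|\log(R'/R)|\le\frac1{200}\log\frac k{k-1}$, we have $b'\ge\rho b$ and $|p'-p|\le p/(8k)$. So $\widetilde T:=\rho T+t/\sqrt k$ is admissible for $\Phi'$. Optimality of $T$ gives $\ip{x-T}t=pQ(T,t)$. Hence the value at $\widetilde T$ is $\Phi+\xi$, where
$$
\xi:=-(1-\rho^2)\Phi+2\rho\ip\zeta T+\mathcal B/k+e,\qquad e:=(pQ-p'Q')(\widetilde T).
$$
We have $pb^2\le R^{66}$ and $\|\widetilde T-T\|_\infty\le2b/\sqrt k$. By \eqref{eq:Q2}, $|e|\le CR^{66}/k$, and replacing $\widetilde T$ by $T$ changes $e$ by at most $CR^{66}k^{-3/2}$. Thus $k\,\E e\ge-pQ(T)/8-CR^{-34}$, which proves \eqref{eq:drift}.

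Also $|\mathcal B|\le CR^{66}$ and $|\ip\zeta T|\le Cb/\sqrt k$. In view of \eqref{eq:T} and $k\ge R^{200}$, it remains to bound $k\,\E\ip\zeta T^2$. We use \eqref{eq:zeta}. For $i=1$ we have $\E\ip{w-\lambda}{T_1}^2\le Q(T_1)\le R^{-4}v$. For $i=2$ we have $\ip Y{T_2}=2\operatorname{Re}\ip{Ah}h$, where $A$ has kernel $T_2\circ P/\sqrt k$ and Hilbert--Schmidt norm at most $R^{22}$. Hence $\E\ip Y{T_2}^2\le4\E\|Ah\|_2^2\le4R^{44}/k$.
\end{proof}

Put $w_0:=\min(w,R^{28})$, and define
$$
\theta:=\E\ip w{w_0},\qquad\Gamma:=\max\Big\{\Phi_2+\tfrac12R^6Q(T_2),\ \frac\theta{3R^4}\Big\}.
$$
Note that $\E\int w\one_{w>z}\le\theta/z$ for $0<z\le R^{28}$.

\begin{lem}\label{lem:first}
We can choose $\xi_1$ in Lemma~\ref{lem:perturb} with $k\,\E\xi_1\ge\Gamma-v-CR^{-2}(1+v)$.
\end{lem}

\begin{proof}
For $y$ depending on $a$ with $|y|\le R^{28}$, put $\mathcal J(y):=\E[2\ip wy-\|y\|_2^2-2R^4Q(y)]$. Let $\cG=\{|T_1|\le b_1/2\}$ and take $t=-y\one_\cG$. By \eqref{eq:Q1}, $2|\ip\lambda t|\le R^{-4}+R^4Q(t)$. So \eqref{eq:zeta} gives
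$$
\E\mathcal B_1\ge\mathcal J(y\one_\cG)-CR^{-4}\ge\mathcal J(y)-CR^{60}\int_{\cG^c}\lambda-CR^{-4}.
$$
Here $\int_{\cG^c}\lambda\le4R^{-62}v+\|\lambda-1\|_1$. By \eqref{eq:lambda}, \eqref{eq:T} and \eqref{eq:drift}, it suffices to find $y$ with $\mathcal J(y)\ge\Gamma-CR^{60}\|\lambda-1\|_1$.

For $y=T_2(\cdot,a)$ we have $\E\ip wy=\ip W{T_2}$. In the other two terms of $\mathcal J$, replace the density $\lambda$ of $a$ by $1$. This gives
$$
\mathcal J(y)\ge\Phi_2+(R^6-2R^4)Q(T_2)-CR^{48}\|\lambda-1\|_1 .
$$
For $y=w_0/(3R^4)$, use $\E\|w_0\|_2^2\le\theta$ and $Q(w_0)\le\|w_0\|_2^2+R^{56}\|\lambda-1\|_1$. This gives
$$
\mathcal J(y)\ge\frac\theta{3R^4}-CR^{52}\|\lambda-1\|_1 .
$$
Take the better of the two choices.
\end{proof}

\begin{lem}\label{lem:second}
We can choose $\xi_2$ in Lemma~\ref{lem:perturb} with $k\,\E\xi_2\ge2-2\Gamma-CR^{-2}(1+v+\Gamma)$.
\end{lem}

\begin{proof}
Write $\ip{w\otimes w}{T_2}=\int w(j)\ip w{T_2(\cdot,j)}$ and split $w(j)$ into $w_0(j)$ and the rest. By \eqref{eq:Q1} and the Cauchy--Schwarz inequality,
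$$
|2k\rho_2\E\ip{\zeta_2}{T_2}|\le2\sqrt{\theta Q(T_2)}+2R^{-6}\theta\le\tfrac12R^6Q(T_2)+CR^{-2}\Gamma .
$$
Also $k(1-\rho_2^2)\Phi_2\le2\Phi_2+CR^{-2}$. By \eqref{eq:drift}, it suffices to find $t$ with $\E\mathcal B_2\ge2-CR^{-2}(1+v+\Gamma)$.

Let $h_*:=h\one_{\{w\le R^6,\ \lambda\le2\}}$, and define $w_*,Y_*$ as $w,Y$ with $h_*$ in place of $h$. Put
$$
\cG:=\{W\le R^{24},\ |T_2|\le b_2/2\}\subset\Omega^2,\qquad D:=Y_*\one_\cG,\qquad t:=-D .
$$
Since $|Y_*|\le2R^6\sqrt W$, we have $|t|\le2R^{18}\le b_2$. Since $D=Y$ on the support of $D$, \eqref{eq:zeta} gives
$$
\mathcal B_2\ge\|D\|_2^2-R^6Q(D)-CR^{-2}.
$$
Let $\eta:=\iint_{\cG^c}W$. We use $W(i,a)=\lambda(a)w(i)$, separate the event $\lambda(a)>2$, and apply Chebyshev's inequality to $T_2$. This gives
$$
\eta\le2R^{-24}\theta+2\|\lambda-1\|_1+4R^{-20}\Phi_2\le CR^{-20}(1+v+\Gamma).
$$
We have $\|Y_*-D\|_2^2\le4R^{12}\eta$, and so $Q(Y_*-D)\le8R^{12}\eta$ by \eqref{eq:Q1}.

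Next, $Q(Y_*)=\ip WV$, where $V$ is the kernel of the operator $Y_*^2$. The rows of $Y_*$ have squared norm at most $8R^{12}$, so $|V|\le8R^{12}$. Also $\|V\|_2\le\|Y_*\|_\op\|Y_*\|_2\le4R^{12}k^{-1/2}$. Splitting $W$ at the level $R^{24}$ gives $Q(Y_*)\le8R^{12}\eta+4R^{24}k^{-1/2}$. Altogether,
$$
\mathcal B_2\ge\|Y_*\|_2^2-CR^{18}\eta-CR^{-2}.
$$
Finally, expanding the square gives
$$
\|Y_*\|_2^2=2Q(w_*)+\frac2k\iint\overline{P(i,j)}^{\,2}h_*(i)^2\,\overline{h_*(j)}^{\,2}\ge2\ip\lambda{w_*}^2\ge4\ip\lambda{w_*}-2 .
$$
Here we used \eqref{eq:Q1} and the positive semidefiniteness of $P\circ P$. Since $\lambda\ge\min(\lambda,1)$ and $\E w=\lambda$,
$$
\E\ip\lambda{w_*}\ge\int_{\lambda\le2}\lambda\min(\lambda,1)-R^{-6}\theta\ge1-2\|\lambda-1\|_1-3R^{-2}\Gamma .
$$
The required bound for $\E\mathcal B_2$ follows.
\end{proof}

\subsection{Iteration}

\begin{proof}[Proof of Proposition~\ref{prop:growth}]
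Put $d=n-r\ge r$. Choose $q_0$ so large that the preceding estimates apply for $q_0\le k\le d/q_0$, and let $k_1:=\min(r,\lfloor d/q_0\rfloor)$. If $k_1\le q$, then $r\le2q_0q$ and the bound $Z_q\ge1$ suffices. Otherwise, for $q\le k\le k_1$ and $K\in\cP(k+d,k)$, define
$$
\epsilon_k:=\max(q/k,k/d)^{1/200},\qquad\Theta(K):=(1-\epsilon_k)\Phi_1+(\tfrac12-\epsilon_k)_+\Phi_2 .
$$
Then $1/R_k\le\epsilon_k\le1$ and $\Theta\ge0$, and $\Theta=0$ when $k=q$.

Let $k>q$ and write $\epsilon=\epsilon_{k-1}$. In passing from $k$ to $k-1$, each coefficient in $\Theta$ changes by at most $\epsilon/(100k)$. If $\epsilon\ge2/3$, the coefficient of $\Phi_2$ is zero at both ranks. So $\Theta'-\Theta\ge\xi$, where
$$
\xi:=(1-\epsilon)\xi_1+(\tfrac12-\epsilon)_+\xi_2-\frac\epsilon{100k}\big(\Phi_1+\one_{\epsilon<2/3}\Phi_2\big),
$$
and $\xi$ satisfies \eqref{eq:small}. Apply Lemmas~\ref{lem:first} and~\ref{lem:second}, with $\Phi_1\le v$ and $\Phi_2\le\Gamma$. The resulting coefficient of $\Gamma$ is at least
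$$
\min(\epsilon,1-\epsilon)-\one_{\epsilon<2/3}\big(\epsilon/100+CR^{-2}\big).
$$
This is nonnegative because $\epsilon\ge1/(2R)$ and $R$ is large. Therefore
$$
k\,\E\xi\ge1-C\epsilon-(1-\epsilon/2)v .
$$
On $\{\ell(a)\le2\}$ use the Cauchy--Schwarz inequality, and on its complement use $\ell\le2(\ell-1)$. By \eqref{eq:small},
$$
|\E(\ell(a)-1)\xi|\le\sqrt{2v/k}\,\sqrt{\E\xi^2}+2\|\xi\|_\infty v/k\le CR^{-2}(1+v)/k .
$$
Together with \eqref{eq:rec}, $e^\xi\ge1+\xi$ and $k/d\le R^{-200}$, this gives
$$
\E\big[\ell(a)e^{\Theta'-\Theta}\big]\ge1+\frac{1-C\epsilon+(\epsilon/2-CR^{-2})v}k\ge1+\frac{1-C\epsilon_k}k .
$$
By \eqref{eq:rec} and induction on $k$,
$$
Z_q(K)\ge e^{\Theta(K)}\prod_{j=q+1}^k\Big(1+\frac{1-C\epsilon_j}j\Big)\ge\frac{ck}q\qquad(q\le k\le k_1),
$$
because $\sum_{q<j\le d}\epsilon_j/j$ is bounded by an absolute constant. Since $\E\,\ell(a)\ge1$, the bound $ck_1/q$ passes by \eqref{eq:rec} to all higher ranks. Finally, $k_1\ge r/(2q_0)$.
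\end{proof}

\section{Comparison with Haar sampling}\label{sec6}

\begin{thm}\label{thm:main}
There are absolute constants $c,C,r_0$ such that the following holds. If $r_0\le r\le n/2$ and $M\le\exp(r^{1/7000})$, then every probability rule $\cQ$ with $M$ nodes in $\mathcal U_n$ satisfies
$$
\delta_r(\cQ)\ge\frac{c\,r}{\log^C(2M)}\sum_s\omega_s^2\ge\frac{c\,r}{M\log^C(2M)} .
$$
Some probability rule with $M$ nodes satisfies $\delta_r(\cQ)\le\frac{r(n-r)}{(n+1)M}$.
\end{thm}

\begin{proof}
The upper bound follows from Proposition~\ref{prop:basic}\,(3). For the lower bound, let $k$ be the least integer that is at least $k_0$, $q_0$ and $(\log M)^{3000}$. If $r_0$ is large, then $k^2\le r\le n-r$.

Fix $J$ and write $K_s=K_{s,J}$. For $|S|=r-k$, put $\pi_s(S):=\omega_sa_{K_s}(S)$. By \eqref{eq:contract} and Theorem~\ref{thm:riesz} with $m=n-r+k$,
\begin{align*}
\Big\|\sum_s\omega_sX_{K_s}-1\Big\|^2&=\avg_S\Big\|\sum_s\pi_s(S)X_{K_s^S}-1\Big\|^2\\
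&\ge\frac1{18k}\Big(\sum_s\omega_s^2Z_k(K_s)-\frac1{2M}\Big).
\end{align*}
Since $Z_k\ge1$ and $\sum_s\omega_s^2\ge1/M$, the subtracted term is at most half of the sum. By Proposition~\ref{prop:growth}, the right side is at least $crk^{-2}\sum_s\omega_s^2$. Now average over $J$ using \eqref{eq:columns}, and note that $k\le C\log^{3000}(2M)$.
\end{proof}

The theorem determines, up to logarithms, the number of nodes needed for a given accuracy.

\begin{cor}\label{cor:nodes}
Let $r\le n/2$ be sufficiently large and let $\exp(-r^{1/8000})\le\varepsilon\le1$. The least number $M$ of nodes of a probability rule with $\delta_r(\cQ)\le\varepsilon$ satisfies
$$
\frac{c\,r}{\varepsilon\log^C(r/\varepsilon)}\le M\le\Big\lceil\frac r\varepsilon\Big\rceil .
$$
\end{cor}

\begin{proof}
Haar sampling gives the upper bound. It places $M$ in the range of Theorem~\ref{thm:main}, which gives the lower bound.
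\end{proof}

For larger $M$, the rank estimate takes over.

\begin{cor}\label{cor:exp}
For every $\eta\in(0,1)$ there are $c_\eta>0$ and $r_\eta$ such that, if $r_\eta\le r\le n/2$ and $M\le e^{c_\eta r}$, every probability rule with $M$ nodes satisfies
$$
\delta_r(\cQ)\ge\frac{c_\eta\,r}{M^{1+\eta}} .
$$
\end{cor}

\begin{proof}
By Theorem~\ref{thm:main} we may assume $M>\exp(r^{1/7000})$, so that $r\le M^{\eta/2}$ for large $r$. Let $j$ be the least integer with $16^j\ge(2M)^{\eta/2}$. If $c_\eta$ is small and $r_\eta$ is large, then $r/j\ge16^{1+2/\eta}$. Hence
$$
\binom{n-r+2j}j\ge(r/j)^j\ge2M\cdot16^j .
$$
Theorem~\ref{thm:exact}\,(2) gives $\delta_r(\cQ)\ge1/(64M(2M)^{\eta/2})\ge r/(128M^{1+\eta})$.
\end{proof}

\begin{rem}
The results apply to the additive convolution through Proposition~\ref{prop:basic}\,(2). Haar sampling has expected mean-square error $n(n-1)/(6M)$ in its constant term. Summing Theorem~\ref{thm:main} over $n/4\le r\le n/2$ shows that, for large $n$ and $M\le\exp((n/4)^{1/7000})$, every probability rule has error at least $cn^2/(M\log^C(2M))$. The case $r>n/2$ is covered by $\delta_r=\delta_{n-r}$, which follows from Jacobi's identity for complementary minors as in \cite{U26}.
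\end{rem}

\begin{rem}
The exponents have not been optimized. We do not know whether the logarithm in Theorem~\ref{thm:main} can be removed, whether the factor $r$ persists for signed weights, or what the exponential growth rate in Theorem~\ref{thm:exact}\,(1) is.
\end{rem}

\end{document}
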